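# Sparse Representation Classification Beyond Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse representation classifier (SRC) is usually justified by sparse recovery or by a separation between class subspaces. Shen, Chen and Priebe argued that it only needs the correct class to dominate the representation, and asked whether $\ell1$ minimization is the best way to achieve this. We find the sharp classification threshold when the testing observation is a combination of about $k=n^\theta$ same-class columns of a two-class $m\times n$ Gaussian training matrix. For $\theta<2/3$, the error of SRC by basis pursuit falls from $1/2$ to $0$ at
$$m=k\left(\sqrt{2\log(n/k)}-\sqrt{\log k}\right)^2,$$
strictly below the recovery threshold $2k\log(n/k)$. At each polynomial sparsity level below the dimension, $\ell1$ minimization, orthogonal matching pursuit and marginal regression have the same threshold. For $1/3<\theta<2/3$, marginal regression at a higher level beats $\ell1$ minimization at every tolerance. We also prove a lower bound for all selection methods, which is sharp at low signal-to-noise ratio, and find the limiting error of full regression.

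*Keywords:* sparse representation classification, class dominance, phase transition, $\ell1$ minimization, orthogonal matching pursuit, marginal regression

## 1. Introduction

Sparse regression is often an intermediate step towards a decision. A prominent example is the sparse representation classifier of [1]. It regresses a testing observation $x\in\mathbb R^m$ on a few of the $n$ training observations, and returns the class whose part of the fit leaves the smallest residual.

The original motivation is that $x$ is a combination of $k$ training observations of its own class, which $\ell1$ minimization can recover. For Gaussian data, recovery requires about $2k\log(n/k)$ features [3]. But classification asks for much less than recovery, and experiments suggest that sparsity may be dispensable [4]. Shen, Chen and Priebe [2] proposed class dominance as the relevant property. They asked whether $\ell1$ minimization is optimal for SRC, and whether orthogonal matching pursuit (OMP) or marginal regression can replace it.

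The available guarantees do not settle these questions. They are sufficient conditions based on angles or separated class spans [2], [5], [6], [7], [8]. They do not locate the point where a method fails, so they cannot rank the methods. Nor do they describe what happens when about half of the selected observations come from the wrong class.

We answer both questions in the Gaussian version of the original sparse model with two classes. Each class spans the whole space, and all pairwise angles tend to $\pi/2$. The answer is a square-root rule: if a method selects $s$ columns, SRC succeeds once polynomially more than $\sqrt s$ of them belong to the true representation. We determine this number for all three methods, including basis pursuit in the regime where it fails to recover.

The closest earlier work concerns other tasks. Genovese, Jin, Wasserman and Yao [9] compared the Lasso with marginal regression for variable selection. Comparing an excess count with its square-root fluctuation is the idea behind higher criticism [11], and the curve $r^*$ below is the detection boundary of [10], [11]. That boundary was extended to regression in [12], [13], and appears as a low-degree computational threshold in [14]. Basis pursuit as an interpolator of noise is analyzed in [15], [16]. Our contribution is to find the thresholds of the SRC algorithms themselves, with their own coefficients and residual rule, and to quantify the cost of using only a subset of the training labels.

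Section 2 reviews the algorithms. Section 3 states the results, and Section 4 evaluates the thresholds numerically. Section 5 concludes, and Section 6 contains all proofs.

## 2. Sparse Representation Review

### 2.1. The SRC Algorithm

Let $X=[x_1,\dots,x_n]$ have labels $y_i\in\{-1,1\}$, and let $x$ be a unit vector with unknown label $y$. SRC first computes $\beta\in\mathbb R^n$ from $(X,x)$ without using the labels. It then outputs
$$g(x)=\arg\min_{j=\pm1}\|x-X\beta^{(j)}\|,$$
where $\beta^{(j)}$ keeps the entries of class $j$ and sets the others to zero. Unmarked norms are Euclidean or operator norms. We write $T$ for the set of selected columns and $L=P(g(x)\ne y)$ for the error.

### 2.2. $\ell1$ Minimization, OMP, and Marginal Regression

We index each method by a sparsity level $s$.

* **$\ell1$ minimization** minimizes $\|\beta\|_1$ subject to $\|x-X\beta\|\le\epsilon$, where $\epsilon=\sqrt{1-s/m}$ and $0<s\le m$. Basis pursuit is the case $s=m$.
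* **OMP** runs for $s$ steps. Each step adds the column with the largest absolute inner product with the residual, and refits by least squares.
* **Marginal regression** selects the $s$ columns with the largest $|\langle x_i,x\rangle|$, and regresses on them by the pseudo-inverse. Here $s$ may exceed $m$. The case $s=1$ is the nearest neighbor rule in principal angle, and $s=n$ is full regression.

## 3. Main Results

We write $t_+=\max(t,0)$. The notation $U\lesssim V$ means that for every $\delta>0$, $U\le n^\delta V$ with probability tending to one.

**Definition (planted representation model).** *Let $x_0,x_1,\dots,x_n$ be $N(0,I_m)$ vectors and $y,y_1,\dots,y_n$ be fair signs, all independent. Given these, draw $b_1,\dots,b_n$ independently as follows. If $y_i=y$, then $b_i$ takes each of the values $\pm\sqrt{\rho/k}$ with probability $k/n$, and is zero otherwise. If $y_i\neq y$, then $b_i=0$. The testing observation is*
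$$x=\tilde x/\|\tilde x\|,\qquad \tilde x=Xb+\sqrt{1-\rho}\,x_0 .$$
*The columns in $S=\{i:b_i\ne0\}$ are called planted, and those in its complement $N$ are called null.*

Thus $\rho\in(0,1]$ is the signal fraction, and $\rho=1$ is the noiseless case. The columns have asymptotically equal norms, and we do not rescale them. Except in Theorem 4, we let $n\to\infty$ with
$$k=n^\theta,\qquad \rho=n^{-o(1)},\qquad \frac{\rho m}{2k\log n}\to r,\tag{1}$$
where $\theta\in(0,1)$ and $r>0$ are fixed. In particular $m=n^{\theta+o(1)}$.

A deterministic level $s=n^{a+o(1)}$ is called *admissible* if

* $0<a\le\theta$ for $\ell1$ minimization;
* $0<a<\theta$ for OMP;
* $0<a<1$ and $a\ne\theta$ for marginal regression.

Every fixed tolerance $\epsilon\in[0,1)$ corresponds to $a=\theta$.

### 3.1. Class Dominance without Recovery

Put $\xi_i=yy_i$. Expanding the squares gives
$$\|x-X\beta^{(-y)}\|^2-\|x-X\beta^{(y)}\|^2=\sum_i\xi_i\,\beta_i\langle x_i,2x-X\beta\rangle.\tag{2}$$
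So SRC is a weighted vote, and is correct when (2) is positive. For least squares fits and for basis pursuit, (2) also equals $\|X\beta^{(y)}\|^2-\|X\beta^{(-y)}\|^2$. Its positivity is then exactly class dominance in the sense of [2].

Let $w_i$ be the weights $\beta_i\langle x_i,2x-X\beta\rangle$, rescaled by a positive factor so that $\sum_iw_i=s$. Define
$$\varphi=\theta-\left(\sqrt{1-a}-\sqrt r\right)_+^2 .$$
The first theorem shows that this exponent governs the planted vote for all three methods.

**Theorem 1.** *For each method at an admissible level:*

*(a) $\|w\|_1\lesssim s$ and $\|w\|^2\lesssim s$.*

*(b) If $\varphi>0$, then $\sum_{i\in S}w_i\gtrsim n^{\min(\varphi,a)}$.*

*(c) If $\varphi<a$, then $|T|\lesssim s$, $|T\cap S|\lesssim n^{\varphi_+}$ and $|\sum_{i\in S}w_i|\lesssim n^{\varphi_+}$.*

Part (a) implies $|T|\gtrsim s$. So when $\varphi<a$, almost all selected columns are null. Their votes cancel to order $\sqrt s$, which leaves room for a small planted minority to decide the outcome.

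### 3.2. The Classification Threshold of SRC

For $a\in[0,1]$ define
$$r_a=\left(\sqrt{1-a}-\sqrt{\theta-a/2}\right)_+^2\quad\text{if }a\le2\theta,\qquad r_a=\infty\quad\text{otherwise}.$$

**Theorem 2.** *Consider SRC by $\ell1$ minimization, OMP or marginal regression at an admissible level. If $a<2\theta$ and $r>r_a$, then $L\to0$. If $r<r_a$, then $L\to1/2$.*

For $a<\theta$ the three methods therefore need the same number of features, including the leading constant. Taking $a=\theta$ gives the threshold of the original algorithm.

**Corollary 1.** *Use $\ell1$ minimization with any fixed $\epsilon\in[0,1)$, and put*
$$m_c=\frac k\rho\left(\sqrt{2\log(n/k)}-\sqrt{\log k}\right)_+^2 .$$
*Then $L\to0$ if $\lim m_c/m<1$, and $L\to1/2$ if $\lim m_c/m>1$. Whenever $r<1-\theta$, only $o(k)$ planted columns are selected, with probability tending to one.*

Throughout $r_\theta<r<1-\theta$, SRC is thus consistent although it misses almost the entire true representation. Next we optimize the level. Let
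$$r^*=\min_{0\le a\le1}r_a=\begin{cases}(1-\sqrt\theta)^2,&\theta\le1/4,\\ (1/2-\theta)_+,&\theta\ge1/4.\end{cases}$$

**Corollary 2.** *The nearest neighbor rule has threshold $r_0=(1-\sqrt\theta)^2$.*

*If $r>r^*$, marginal regression has $L\to0$ at a suitable level. When $\theta\le1/3$, so do OMP and $\ell1$ minimization.*

*If $1/3<\theta<2/3$, then $r^*<r_\theta$. For $r<r_\theta$, $\ell1$ minimization then has $L\to1/2$ for every deterministic sequence of tolerances in $[0,1)$.*

So $\ell1$ minimization is not optimal in general, even without noise.

### 3.3. Subset Regression and Full Regression

The obstacle is that $\ell1$ minimization selects at most $m$ columns. To isolate it, call a classifier an *$s$-label rule* if it chooses a set $T$ of at most $s$ indices from $(X,x)$ alone, and then decides from $X$, $x$ and $(y_i)_{i\in T}$. Both steps may be arbitrary. For $s=m$ this includes best subset regression, OMP run to completion, and $\ell1$ minimization with a tolerance chosen from $(X,x)$. For $s=n$ it includes every classifier.

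**Theorem 3.** *Suppose $\rho\to\rho_0<1$ and $s=n^{a+o(1)}$ with $0<a\le1$. If*
$$r<(1-\rho_0)\min_{0\le a'\le a}r_{a'},$$
*then every sequence of $s$-label rules has $L\to1/2$.*

When $\rho_0=0$, this matches Theorem 2. Tuned $\ell1$ minimization then has the best threshold among all $m$-label rules, and tuned marginal regression has the best threshold among all classifiers.

For denser representations, the cost of selecting a subset becomes a power of $n$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Fix $\rho\in(0,1]$, and let $k,m\to\infty$ with $k\le n/2$ and $m=o(n)$. Then SRC by full regression satisfies*
$$L=\Phi\left(-\rho m/\sqrt{3n}\right)+o(1).$$
*If moreover $\rho<1$, $k\ge m\log n$ and $\sqrt n\ll m\ll(n/\log n)^{2/3}$, then full regression has $L\to0$, while every sequence of $m$-label rules has $L\to1/2$.*

Full regression needs $m\gg\sqrt n$ whatever the value of $k$. In this model, the comparison of sparse and collaborative representation raised in [4] therefore changes direction at $k=n^{1/2+o(1)}$.

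## 4. Numerical Examples

The table gives the critical value of $m/(2k\log n)$ in the noiseless case. The entries are evaluations of the limiting formulas, not simulations.

| $\theta$ | $\ell1$ recovery | Nearest neighbor | SRC, basis pursuit | SRC, tuned $\ell1$ | SRC, tuned marginal |
|---|---|---|---|---|---|
| 0.2 | 0.800 | 0.306 | 0.334 | 0.306 | 0.306 |
| 1/3 | 0.667 | 0.179 | 0.167 | 0.167 | 0.167 |
| 0.4 | 0.600 | 0.135 | 0.107 | 0.107 | 0.100 |
| 0.5 | 0.500 | 0.086 | 0.043 | 0.043 | 0 |
| 0.6 | 0.400 | 0.051 | 0.007 | 0.007 | 0 |

Basis pursuit classifies with a quarter of the features needed for recovery at $\theta=1/3$, and with less than a tenth at $\theta=1/2$.

## 5. Conclusion

In the planted model, class dominance has its own sharp threshold, well below that of recovery. The equivalence of the three methods suggested in [2] holds at every level $0<a<\theta$. The methods separate when the best level exceeds the dimension, where only marginal regression can go.

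The results concern two classes, isotropic Gaussian columns and coefficients of equal magnitude. The testing observation is generated from the training data, as in [1], rather than sampled independently, as in [2]. Theorem 2 does not cover OMP or marginal regression at $a=\theta$. For fixed $\rho<1$, a factor $1-\rho$ separates Theorem 3 from Theorem 2. Some gap is unavoidable at $\rho=1$, where exhaustive search recovers $b$ for every $r>0$.

## 6. Proofs

### 6.1. Preliminaries

Estimates hold with probability tending to one unless stated otherwise. The constant $c>0$ may change between occurrences. A subscript $J$ restricts a vector or matrix to the indices in $J$, padded with zeros when needed. Put $\tau=\sqrt{2(1-a)\log n}$.

In proving Theorem 1 we condition on $(b,\tilde x)$. Let
$$v_0^2=\|b\|^2+1-\rho,\quad \bar b=b/v_0,\quad \kappa=\|\tilde x\|/v_0,\quad \Sigma=I-\bar b\bar b'.$$
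We may assume $|S|\sim k$ and $\kappa^2\sim m$. Then $\kappa^2\bar b_i^2\sim2r\log n$ for $i\in S$.

Write $z=X'x$ and $B=(I-xx')X$, and regard $B$ as having $m-1$ rows. By Gaussian conditioning, $z\sim N(\kappa\bar b,\Sigma)$, the rows of $B$ are independent $N(0,\Sigma)$ vectors, and $B$ is independent of $z$. The null columns remain independent standard Gaussians, independent of the planted columns.

We can write $z=\kappa\bar b+g-c_0\bar b\langle\bar b,g\rangle$, with $g$ standard Gaussian and $c_0\in[0,1]$. The last term is uniformly $o(1)$. Gaussian tail bounds and binomial concentration give the following.

**(P1)** We have $\|z\|_\infty=O(\sqrt{\log n})$. For fixed $q>0$, the numbers of null and planted columns with $|z_i|\ge\sqrt{2q\log n}$ are respectively
$$n^{1-q+o(1)}\quad\text{and}\quad n^{\theta-(\sqrt q-\sqrt r)_+^2+o(1)}.$$
A negative exponent means that there are none, and a zero exponent gives only an upper bound.

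The Gaussian singular value bounds [17] and a union bound give a second fact.

**(P2)** For all $J$ simultaneously, the singular values of $X_J$ lie within $O(\sqrt{|J|\log n})$ of $\sqrt m$.

For OMP and marginal regression the residual is orthogonal to the selected columns, so $w_i\propto\beta_iz_i$. Put $H=T\cap S$. For these two methods it suffices to prove that
$$\min_{i\in T}|z_i|\ge\max_{j\notin T}|z_j|-o(1),\tag{3}$$
and that some positive multiple $\bar\beta$ of $\beta$ satisfies
$$\|\bar\beta-z_T\|=o(\|z_T\|),\qquad\langle\bar\beta,z_H\rangle=(1+o(1))\|z_H\|^2.\tag{4}$$

Indeed, (3) and (P1) give $\min_T|z_i|\ge(1-o(1))\tau$, so $|H|\lesssim n^{\varphi_+}$. For small $\delta>0$, either $T$ contains every column with $|z_i|\ge(1+2\delta)\tau$, or all its columns have $|z_i|\ge(1+\delta)\tau$. If $\varphi>0$, the first case gives $|H|\ge n^{\varphi-O(\delta)}$. In the second case only $o(s)$ selected columns are null. Hence $|H|\gtrsim n^{\min(\varphi,a)}$ when $\varphi>0$. Finally, (4) gives part (a) and $\sum_Sw_i\asymp|H|$.

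### 6.2. Theorem 1 for Marginal Regression

*Proof.* Property (3) holds by definition. Condition on $z$, which fixes $T$. We have $\beta\propto\bar\beta=Mz_T$, where
$$M=m(B_T'B_T)^{-1}\ \text{ if }a<\theta,\qquad M=I-B_T'(B_TB_T')^{-1}B_T\ \text{ if }a>\theta.$$
The first formula follows from the Sherman–Morrison identity. The second gives the direction of the shortest solution of $B_T\beta=0$, $\langle z_T,\beta\rangle=1$.

In both cases $\|Mh-h\|\le n^{-c}\|h\|$ for $h\in\{z_T,z_H\}$. For $a<\theta$, use (P2) and $B_T'B_T=X_T'X_T-z_Tz_T'$. For $a>\theta$, the null columns alone give $B_TB_T'\succeq(s/2)I$. Also $\|B_Th\|^2\le2m\|h\|^2$, so $\|Mh-h\|^2\le4m\|h\|^2/s$.

This proves the first half of (4). For the second, write
$$\langle\bar\beta,z_H\rangle=\langle Mz_H,z_H\rangle+\langle(Mz_H)_{T\cap N},z_{T\cap N}\rangle.$$
The law of $B_T$ is invariant under rotations of its null coordinates. So $(Mz_H)_{T\cap N}$ has a uniformly random direction, and its norm is at most $n^{-c}\|z_H\|$. By Chebyshev's inequality, the last term is at most $n^{-c}\|z_H\|\|z\|_\infty\log n$ in absolute value. This is $o(\|z_H\|^2)$, or zero if $H$ is empty. □

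### 6.3. Theorem 1 for OMP

*Proof.* Let $j_1,\dots,j_s$ be the selected indices and $T_l=\{j_1,\dots,j_l\}$. Write the residual after $l$ steps as $\sigma_lu_l$, where $\|u_l\|=1$ and $u_0=x$. Let $x,e_1,\dots,e_s$ be the Gram–Schmidt sequence of $x,x_{j_1},\dots,x_{j_s}$. Put
$$d_l=\langle x_{j_l},e_l\rangle,\qquad\omega_l=\arctan\left(\langle x_{j_l},u_{l-1}\rangle/d_l\right).$$
Let $X_T=QR$ be the QR factorization in order of selection. The columns $q_l$ of $Q$ and the residuals satisfy
$$q_l=\sin\omega_l\,u_{l-1}+\cos\omega_l\,e_l,\quad u_l=\cos\omega_l\,u_{l-1}-\sin\omega_l\,e_l,\quad\sigma_l=\sigma_{l-1}\cos\omega_l.\tag{5}$$
Since $a<\theta$, (P2) gives $\|R'R-mI\|\le n^{-c}m$. Hence
$$\sum_l\tan^2\omega_l\le\sigma_s^{-2}-1=O(s\log n/m).\tag{6}$$

*Step 1: the selected set.* By (5),
$$\frac{\langle x_j,u_l\rangle}{\sigma_l}=z_j-\sum_{i\le l}\frac{\tan\omega_i}{\sigma_{i-1}}\langle x_j,e_i\rangle.$$
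Reveal $z$, and then at step $i$ reveal first $x_{j_i}$ and next $X'e_i$. Each revelation consists of linear functionals chosen from the past. Just before $X'e_i$ is revealed, $\omega_i$ is known, and $\langle x_j,e_i\rangle$ for $j\notin T_i$ is therefore Gaussian with variance at most one and mean
$$-\frac{\bar b_j\bar b_{j_i}d_i}{1-\|\bar b_{T_i}\|^2}=O(\log n/\sqrt m).$$
By (6) and the Cauchy–Schwarz inequality, the means contribute $O(s\log^{3/2}n/m)=o(1)$. The rest is a martingale with conditionally Gaussian increments. Stop it before its total conditional variance exceeds $n^{-c}$, which by (6) does not alter it. The Gaussian maximal inequality and a union bound give
$$\langle x_j,u_l\rangle=z_j+o(1)\quad\text{uniformly in }l\le s,\ j\notin T_l.\tag{7}$$
This proves (3). It also gives $\tan\omega_l=O(\sqrt{\log n/m})$. By (5) and Gaussian tails, $R_{li}=O(\sqrt{\log n})$ for all $i>l$.

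*Step 2: interference from null columns.* We have $R\beta=f$, where $f=Q'x$. Split $R=D+U_N+U_S$ into its diagonal and the null and planted columns of its strictly upper part. Since $f_l=\sigma_{l-1}\langle x_{j_l},u_{l-1}\rangle/R_{ll}$, (7) gives $mD^{-1}f=z_T+o(1)$ entrywise.

Define $\gamma$ by $(D+U_N)\gamma=f$. We claim that
$$\|U_N\gamma\|_\infty\le n^{-c}\sqrt m\,\|\gamma\|_\infty.\tag{8}$$

Fix $l$. Condition on the planted columns, and on the first $l$ selected indices and columns. The other null columns are then independent Gaussians restricted to the convex set
$$K=\{v:|\langle v,u_{i-1}\rangle|\le|\langle x_{j_i},u_{i-1}\rangle|\text{ for }i\le l\}.$$
We may assume that $K$ has Gaussian measure at least $1/2$ for every $l$. Indeed, a union bound over index sequences bounds the contrary probability by $sn^s2^{-(|N|-s)}$.

Condition further on the components of these columns orthogonal to $X_{T_l}$. This determines all later selections and all $\gamma_i$ with $i>l$. The variables $Y_j=\langle x_j,q_l\rangle$ remain independent. Under a standard Gaussian restricted to a convex set, a unit linear functional is sub-Gaussian about its mean with variance proxy one [18]. So, writing $M_j$ for the conditional means,
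$$\Big|\sum_{i>l,\ j_i\in N}(Y_{j_i}-M_{j_i})\gamma_i\Big|\le3\sqrt{s\log n}\,\|\gamma\|_\infty\tag{9}$$
and $\max_j|Y_j-M_j|\le3\sqrt{\log n}$, except with probability $O(n^{-3})$. As $Y_{j_i}=R_{li}$, the later selected null columns have $|M_j|\le\log n$.

To bound the sum of the means, let $\psi(t)$ be the Gaussian measure of $K$ conditional on $\langle v,u_{l-1}\rangle=t$. It is log-concave [19] with values in $[0,1]$, so its total variation is at most $2$. Under the first conditioning, $(C_j,Y_j)=(\langle x_j,u_l\rangle,\langle x_j,q_l\rangle)$ has density proportional to
$$e^{-(t^2+t'^2)/2}\,\psi(t\cos\omega_l+t'\sin\omega_l).$$
Also $M_j=E(Y_j\mid C_j)$, because $K$ does not restrict the remaining conditioned components. For a standard normal $Y$,
$$\int\big|E\,Y\psi(t\cos\omega_l+Y\sin\omega_l)\big|\,dt\le2|\tan\omega_l|,$$
as one sees by subtracting $E\,Y\psi(t\cos\omega_l)=0$ and using the total variation bound. Thus
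$$E\big[|M_j|\,1\{|C_j|\ge(1-\delta)\tau\}\big]\le4|\tan\omega_l|\,n^{-(1-\delta)^2(1-a)}.$$
By (7), all later selected columns have $|C_j|\ge(1-\delta)\tau$. Apply Bernstein's inequality to the independent variables in the last display, truncated at $\log n$. Simultaneously for all $l$,
$$\sum_{i>l,\ j_i\in N}|M_{j_i}|\le n^{a+2\delta+o(1)}/\sqrt m+\log^3n\le n^{-c}\sqrt m$$
when $\delta$ is small. Together with (9), this proves (8). Therefore $m\gamma=z_T+o(1)$ entrywise.

*Step 3: interference from planted columns.* The matrix $U_N+U_S$ is the strictly upper part of
$$R-m(R')^{-1}=(R')^{-1}(R'R-mI).$$
Taking the strictly upper part increases the operator norm by a factor of at most $\lceil\log_2s\rceil$, by splitting it into dyadic blocks. So $\|U_S\|\le n^{-c}\sqrt m$, and
$$m\|\beta-\gamma\|=m\|R^{-1}U_S\gamma_H\|\le n^{-c}\|m\gamma_H\|=o(\sqrt{|H|}).$$
This gives (4) with $\bar\beta=m\beta$. □

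### 6.4. Theorem 1 for $\ell1$ Minimization

Put $\Delta=1-\epsilon$, so that $s/(2m)\le\Delta\le s/m$. For an index set $D\supseteq N$, define
$$F_D(v)=\min\{\|\gamma\|_1:\|v-X_D\gamma\|\le\epsilon\},\qquad\lambda_D(u)=\|X_D'u\|_\infty.$$
For $\|v\|>\epsilon$, duality gives
$$F_D(v)=\max_{\|u\|=1}\frac{\langle u,v\rangle-\epsilon}{\lambda_D(u)}.\tag{10}$$
For any maximizer $u$, the vector $u/\lambda_D(u)$ is a subgradient of the convex function $F_D$ at $v$. For the full problem at $v=x$, complementary slackness gives
$$x-X\beta=\epsilon u,\qquad\langle x_j,u\rangle=\lambda_{[n]}(u)\,\mathrm{sign}(\beta_j)\quad(j\in T).\tag{11}$$
The primal solution is almost surely unique. The optimal multiple of $\mathrm{conv}\{\pm x_j:j\in D\}$ touches the constraint ball at one point, and its faces are simplices.

**Lemma 1.** *Let $V=\{v:\|v-x\|^2+|\langle v-x,x\rangle|\le\Delta/\log n\}$. Suppose that $D=N$, or that $D=[n]$ and $\varphi<a$. Uniformly over $v\in V$ and the maximizers $u$ in (10),*
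$$\lambda_D(u)=(1+o(1))\tau,\qquad\|u-x\|^2=o(\Delta).$$

*Proof.* Fix a small $\delta>0$. We first show that
$$\lambda_N(u)\ge(1-2\delta)\tau\quad\text{for all unit }u\text{ with }\|u-x\|^2\le3\Delta.\tag{12}$$
For $a=\theta$ this is an inradius bound of Gluskin's type [20]. A fixed $u$ has $\lambda_N(u)\le(1-\delta)\tau$ with probability at most $\exp(-mn^c)$, and a $1/n$-net of the sphere has at most $(3n)^m$ points.

For $a<\theta$, take $\lceil s\rceil$ null columns with $|z_j|\ge(1-\delta)\tau$. By (P2), the sum of $\langle B_j,u\rangle^2$ over them is at most $12s$. One of them therefore has $|\langle x_j,u\rangle|\ge(1-\delta)(1-2\Delta)\tau-4$, which proves (12).

Next let $J=\{j\in D:|z_j|\ge(1+\delta)\tau\}$ and $\tilde u=x-Bz_J/m$. By (P1), $|J|\le sn^{-c}$. Conditional on $z$, Bernstein's inequality gives
$$B'Bz_J/m=\Sigma z_J+o(1)=z_J+o(1)$$
entrywise. Hence $\lambda_D(\tilde u)\le(1+2\delta)\tau$. Moreover, $\tilde u-x$ is orthogonal to $x$ and has squared norm $o(\Delta)$. Testing (10) in the direction $\tilde u$ gives
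$$F_D(v)\ge\frac{(1-o(1))\Delta}{(1+2\delta)\tau}\qquad(v\in V).$$
A maximizer has $\langle u,v\rangle>\epsilon$, so $\|u-x\|^2\le3\Delta$ and (12) applies. Now
$$(1+o(1))\Delta\ge\langle u,v\rangle-\epsilon=\lambda_D(u)F_D(v)\ge(1-O(\delta))\Delta.$$
It follows that $\lambda_D(u)=(1+O(\delta))\tau$ and $\|u-v\|^2=O(\delta\Delta)$. Since $\delta$ is arbitrary, the lemma follows. □

Write $F=F_N$, and let $u(v)$ be the maximizer whose subgradient is shortest. Suppose $v\in V$ and $h\in\mathbb R^m$ depend only on $x$ and the planted columns. Rotation invariance of the null columns shows that the component of $u(v)$ orthogonal to $v$ has a uniformly random direction. By Lemma 1 its norm is $o(1)$. So on the event of that lemma, spherical concentration gives
$$\langle u(v),h\rangle=(1+o(1))\langle v,h\rangle+o\big(\|h\|\sqrt{t/m}\big),\tag{13}$$
except with probability $2e^{-t}$. The $o(\cdot)$ terms are uniform in $v$, $h$ and $t$.

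*Proof of (a).* With $u$ as in (11), we have $w_i=m\beta_i\langle x_i,x+\epsilon u\rangle$. Testing (10) at $x$ shows that $\lambda_{[n]}(u)\le\|z\|_\infty$, so $|w_i|\le2m\|z\|_\infty|\beta_i|$. Lemma 1 gives $\|\beta\|_1\le F(x)\le s/m$, which proves the first bound.

By (11), $\|X\beta\|^2\le1-\epsilon^2=s/m$. As in [21], split $\beta$ into blocks of $\lfloor m/\log^2n\rfloor$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to $O(\|\beta\|_1\log n/\sqrt m)$. Applying (P2) to each block gives
$$\|\beta\|=O\left(\frac{\|X\beta\|+\|\beta\|_1\log n}{\sqrt m}\right)\lesssim\frac{\sqrt s}m.\qquad\square$$

*Proof of (b).* Let $p=\lceil n^\nu\rceil$ with $0<\nu<\min(\varphi,a)$. For small $\delta>0$, (P1) provides $p$ planted columns with $|z_i|\ge(1+\delta)\tau$. Let $h$ be the sum of $\mathrm{sign}(z_i)x_i/m$ over them. Then $\|h\|^2\le2p/m$, $\langle x,h\rangle\ge(1+\delta)\tau p/m$ and $x-h\in V$.

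The subgradient inequality at $x-h$, with (13) for $t=p$, gives
$$\|\beta\|_1\le F(x-h)+\frac pm\le F(x)-\frac{\delta p}{2m}.$$
With $\lambda=\lambda_N(u(x))$, the subgradient inequality at $x$ gives
$$\|\beta\|_1=\|\beta_S\|_1+F(x-X_S\beta_S)\ge\|\beta_S\|_1+F(x)-\langle u(x),X_S\beta_S\rangle/\lambda.$$
By (13) with $t=2\log n$, we have $\langle u(x),x_i\rangle=z_i+o(\tau)$ for all $i\in S$. Therefore
$$\sum_{i\in S}\beta_iz_i\ge\langle u(x),X_S\beta_S\rangle-\lambda\|\beta_S\|_1\ge\frac{\lambda\delta p}{2m}\ge\frac pm.$$
By (11), $w_i\ge m\beta_iz_i$. So $\sum_Sw_i\ge p$. □

*Proof of (c). Step 1: a rough count.* Apply Lemma 1 with $D=[n]$. Every selected column has either $|z_j|\ge(1-2\delta)\tau$ or $|\langle x_j,u-x\rangle|\ge\delta\tau$. If $M$ columns satisfy the second inequality, (P2) gives
$$M\delta^2\tau^2\le(m+M\log n)\,o(\Delta),$$
so $M=o(s/\log n)$. With (P1) and $\varphi<a\le\theta$, this yields $|T|\lesssim s$ and $|T\cap S|=o(m/\log n)$.

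*Step 2: the sharp count.* We use a deletion argument of the kind found in [22] to exclude intermediate overlaps with $S$; compare the overlap gap in [23]. Since $\varphi<\theta$, we can fix $a'>a$, arbitrarily close to $a$, with $r<1-a'$.

Take $J\subseteq S$ of size $p=o(m/\log n)$. Let $E_J$ be the event that the solution using only the columns $N\cup J$ selects all of $J$, and at most $n^{a'}$ columns in total. Deleting unselected columns does not change the solution, so
$$\{T\cap S=J,\ |T|\le n^{a'}\}\subseteq E_J.$$
Let $P_0$ be the law under which the columns in $J$ are also null. By exchangeability, $P_0(E_J)\le(n^{a'}/|N|)^p$.

Put $\pi=\|\bar b_J\|^2=o(1)$. The two laws of $X_{N\cup J}$ differ only in the independent component $X_J\bar b_J/\sqrt\pi$. It is $N(0,I_m)$ under $P_0$, and $N(\kappa\sqrt\pi\,x,(1-\pi)I_m)$ under $P$. For fixed $\alpha>1$, the likelihood ratio $\Lambda$ therefore satisfies
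$$\log E_0\Lambda^\alpha=\frac{\alpha(\alpha-1)\kappa^2\pi}{2(1+(\alpha-1)\pi)}-\frac m2\log\left[(1-\pi)^{\alpha-1}(1+(\alpha-1)\pi)\right].$$
The last term is $O(m\pi^2)$, so the right side equals $(\alpha(\alpha-1)r+o(1))p\log n$. Hölder's inequality with $\alpha=\sqrt{(1-a')/r}$ gives
$$P(E_J)\le P_0(E_J)^{1-1/\alpha}(E_0\Lambda^\alpha)^{1/\alpha}\le n^{-p[(\sqrt{1-a'}-\sqrt r)^2-o(1)]}.$$
There are at most $(e|S|/p)^p$ choices of $J$. Their total probability is at most $(n^{\varphi'+o(1)}/p)^p$, where $\varphi'$ is $\varphi$ evaluated at $a'$. Summing over $p\ge n^{\varphi'_++\delta}$, up to the bound of Step 1, gives $o(1)$. Hence $|T\cap S|\lesssim n^{\varphi_+}$.

*Step 3: the planted coefficients.* Let $p=\lceil n^{\varphi_++\delta}\rceil$ with $\varphi_++\delta<a$, and put $R_0=\sqrt p\log n/m$. Consider the $p$-sparse vectors $\gamma$ on $S$ with entries in $n^{-3}\mathbb Z$ and $R_0/2\le\|\gamma\|\le R_0$. There are at most $(3n^4)^p$ of them. For $h=X_S\gamma$,
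$$\|h\|^2\asymp p\log^2n/m,\qquad|\langle x,h\rangle|=O(p\log^{3/2}n/m),$$
so $x-h\in V$. By (13) with $t=5p\log n$, all these vectors satisfy $\langle u(x-h),h\rangle\le-\|h\|^2/2$. The subgradient inequality then gives
$$F(x-2h)\ge F(x-h)+1/m.$$

The function $F$ is $2$-Lipschitz, because $\lambda_N(u)\ge\|X_N'u\|/\sqrt n\ge1/2$ for all unit $u$. Rounding towards zero thus shows that $F(x-2X_S\gamma)>F(x-X_S\gamma)$ for every $p$-sparse $\gamma$ of norm $R_0$.

The vector $\beta_S$ is $p$-sparse and minimizes the convex function $G(\gamma)=\|\gamma\|_1+F(x-X_S\gamma)$. If $\|\beta_S\|\ge2R_0$, then $\gamma=R_0\beta_S/\|\beta_S\|$ would have $G(2\gamma)\le G(\gamma)$, a contradiction. So $\|\beta_S\|_1\le2p\log n/m$, and $\sum_S|w_i|\lesssim p$. □

### 6.5. Theorem 2 and Corollary 1

*Proof.* Given $(b,X,x_0)$, the weights are fixed and $\xi_i=1$ on $S$. The signs on $N$ are independent with mean $-k/(n-k)$. Note that $\varphi>\theta+a-1$, because $r>0$ and $a<1$.

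If $a<2\theta$ and $r>r_a$, then $\varphi>a/2$. By Theorem 1(a) and Chebyshev's inequality,
$$\Big|\sum_{i\in N}\xi_iw_i\Big|\lesssim n^{\theta+a-1}+n^{a/2}.$$
Both exponents are smaller than $\min(\varphi,a)$. Theorem 1(b) now gives $L\to0$.

If $r<r_a$, then $\varphi<a/2$, and hence $\theta-1+a/2<0$. Replacing the signs on $T\cap N$ by fair signs costs $O(\sqrt{|T|}\,k/n)=o(1)$ in total variation.

By Theorem 1(c), the null weights sum to $(1+o(1))s$. Those exceeding $s/(4|T|)\gtrsim1$ sum to at least $s/2$. By Theorem 1(a) and the Cauchy–Schwarz inequality, their number is $\gtrsim s$.

Erdős's inequality [24] states that a sum of fair signs, with at least $M$ coefficients of size at least $t$, falls in a given interval of length $t$ with probability $O(M^{-1/2})$. So the null vote exceeds the planted vote in absolute value with probability tending to one. The null vote is symmetric, and therefore $L\to1/2$.

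Corollary 1 is the case $a=\theta$, since $m_c=2r_\theta k\log n/\rho$. Its last claim follows from Theorem 1(c), as $r<1-\theta$ implies $\varphi<\theta$. □

### 6.6. Corollary 2

*Proof.* By (P1), the largest planted and null values of $|z_i|/\sqrt{2\log n}$ tend to $\sqrt r+\sqrt\theta$ and $1$. This gives the nearest neighbor threshold.

The function $\sqrt{1-a}-\sqrt{\theta-a/2}$ decreases for $a<4\theta-1$ and increases afterwards. This gives the formula for $r^*$, and Theorem 2 gives the consistency claims. If $1/3<\theta<2/3$, it also shows that $r^*<r_\theta=\min_{a\le\theta}r_a$. By passing to subsequences, Theorem 2 proves the last claim except when $s\le n^{o(1)}$.

In that case fix a small $\delta>0$. Comparison with the level $n^\delta$ gives $\|\beta\|_1\le n^\delta/m$. The off-diagonal entries of $X'X$ are $O(\sqrt{m\log n})$, so
$$\langle x_j,x-X\beta\rangle=z_j-\|x_j\|^2\beta_j+o(1).$$
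Let $\lambda=\|X'(x-X\beta)\|_\infty$. Every column with $|z_j|\ge\lambda+3$ has $|\beta_j|\ge1/m$, so there are at most $n^\delta$ of them. By (P1), $\lambda+3\ge\sqrt{2(1-2\delta)\log n}$. By (11), the selected columns have $|z_j|\ge\lambda-o(1)$. Since $r<r_0$, none of them is planted, and there are at most $n^{O(\delta)}$ of them. Their signs are within $o(1)$ of fair signs in total variation, so $L\to1/2$. □

### 6.7. Theorem 3

*Proof.* The label $y$ is independent of $(X,\tilde x,\xi)$, and the observed labels are $y\xi_T$. They would carry no information about $y$ if $\xi_T$ were uniform given $(X,\tilde x)$. Define
$$\eta_i=E\left[\xi_i\mid X,\tilde x,(\xi_j,b_j)_{j\ne i}\right].$$
A sign with mean $\eta$ has relative entropy at most $\eta^2$ from a fair sign. The chain rule, Jensen's inequality and Pinsker's inequality give
$$|L-1/2|^2\le E\sum_{i\in T}\eta_i^2.\tag{14}$$

Put
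$$\nu_i^2=\frac{\rho\|x_i\|^2}{k(1-\rho)},\qquad\zeta_i=\frac{\langle x_i,\tilde x-\sum_{j\ne i}b_jx_j\rangle}{\sqrt{1-\rho}\,\|x_i\|},\qquad\Lambda_i=e^{-\nu_i^2/2}\cosh(\nu_i\zeta_i).$$
Given $(X,b)$, the variable $\zeta_i$ is $N(0,1)$ for null $i$, and $N(\pm\nu_i,1)$ for planted $i$. By Bayes' formula,
$$\eta_i=\frac{(k/n)(\Lambda_i-1)}{1+(k/n)(\Lambda_i-1)},\qquad|\eta_i|\le\frac{2k}n|\Lambda_i-1|.\tag{15}$$
Let $r'=r/(1-\rho_0)$. Outside an event of probability $o(1/n)$, all $\nu_i^2$ equal $(2r'+o(1))\log n$.

Write $\chi(q)=\theta-(\sqrt q-\sqrt{r'})_+^2$. By the hypothesis and compactness, there is a fixed $c>0$ such that
$$2\chi(q)\le1-q-c\qquad(1-a\le q\le1).$$
For such $q$, (15) shows that $|\zeta_i|\le\sqrt{2q\log n}$ implies
$$\eta_i^2\le n^{2\chi(q)-2(1-q)+o(1)}\le n^{-(1-q)-c+o(1)}.$$
The expected number of indices with $|\zeta_i|>\sqrt{2q\log n}$ is $O(n^{1-q})+n^{\chi(q)+o(1)}=O(n^{1-q})$. At $q=1$ it is $o(1)$.

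Divide $[1-a,1]$ into finitely many intervals of length at most $c/2$. The selected indices below the level $q=1-a$ number at most $s$, and contribute $n^{-c+o(1)}$ to (14). Each interval contributes at most $n^{-c/2+o(1)}$. The indices above $q=1$ contribute $o(1)$. So (14) tends to zero. □

### 6.8. Theorem 4

*Proof.* Full regression uses $\beta=X'(XX')^{-1}x$. An orthogonal mixing of the class $y$ columns preserves the law of $X$, and leaves $X\beta^{(y)}$ and $X\beta^{(-y)}$ unchanged. After conditioning on the labels and $b$, we may therefore assume that $b$ has a single nonzero entry, say $b_1=\sqrt\rho+o(1)$.

Put $\hat x=n(XX')^{-1}x$. Since $m=o(n)$, we have $\|\hat x-x\|=o(1)$. For $i\ge2$, let $f_i=\langle x_i,x\rangle$ and $\hat f_i=\langle x_i,\hat x\rangle$. The vote (2), multiplied by $n$, equals
$$\langle x_1,x\rangle\langle x_1,\hat x\rangle+\sum_{i\ge2}\xi_if_i\hat f_i.$$
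The first term is $(1+o(1))\rho m$.

The vector $f$ is standard Gaussian and independent of the labels. The pair $(f,\hat f)$ has a rotation invariant law, and $\|\hat f-f\|=o(\sqrt n)$. So $\hat f=(1+o(1))f+f^\perp$, where $f^\perp$ has norm $o(\sqrt n)$ and a uniformly random direction orthogonal to $f$. Its contribution to the sum is $o(\sqrt n)$ in probability. Averaging over the labels, $n^{-1/2}\sum_i\xi_if_i^2$ converges in law to $N(0,3)$. This proves the formula for $L$.

For the last claim, use (14) and (15), which do not rely on (1). Outside an event of probability $o(1/n)$, we have $\nu_i^2=O(m/k)=O(1/\log n)$ and $\zeta_i^2=O(\log n)$ for all $i$. Then $|\Lambda_i-1|=O(m\log n/k)$, so $|\eta_i|=O(m\log n/n)$. Hence
$$|L-1/2|^2=O(m^3\log^2n/n^2)+o(1)\to0.\qquad\square$$
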